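# Pointwise bounds on the breakdown point of affine equivariant estimators of multivariate location

Claude

*Autonomous unpublished manuscript*

At every collection of $n\ge p+1$ points in general position in $\mathbb R^p$, every affine equivariant location estimator has replacement breakdown point at most $M(n,p)/n$, where
$$M(n,p)=\min_{1\le \ell\le p}\left\lceil \frac{\ell}{\ell+1}\,n-\frac{\ell-1}{\ell}\,(p+1)\right\rceil .$$
This is smaller than the translation bound $\lfloor (n+1)/2\rfloor/n$ when $n\le 3p-3$. If estimators may use the order of the observations, the new bound is sharp for all $n\ge p+1$ at almost every collection. For $n\ge 3p+20$, almost every collection also admits a permutation invariant estimator that attains it. In both sharpness results the estimator is chosen for the given collection.

*AMS subject classifications.* 62F35, 62H12.

*Key words and phrases.* Breakdown point, affine equivariance, general position, Helly's theorem, algebraic independence.

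## 1. Introduction

The replacement breakdown point of Donoho and Huber (1983) is the smallest fraction of a sample that must be altered to carry an estimate arbitrarily far away. Lopuhaä and Rousseeuw (1991, Theorem 2.1) proved that for translation equivariant location estimators it is at most $\lfloor (n+1)/2\rfloor/n$, at every collection of $n$ points in $\mathbb R^p$ [see also Donoho (1982)]. They showed that the $L_1$ estimator attains this value, and asked whether an affine equivariant estimator can do so. Their minimum volume ellipsoid and $S$ estimators reach $\lfloor (n-p+1)/2\rfloor/n$ in general position, the upper bound of Davies (1987) for covariance estimators.

Zuo (2003) obtained $\lfloor (n-p+2)/2\rfloor/n$ for a projection median. The higher value in Zuo (2004) refers to a weaker notion of breakdown in which all outliers coincide, as Rousseeuw (2005) points out. Rousseeuw (2005) also improved the upper bound at every collection in general position, but only for estimators that keep away from the boundary of the convex hull of the data. Without such a condition the answer depends on the data. Davies and Gather (2005, Section 5.1) report samples at which no affine equivariant estimator exceeds $1/(p+1)$, and others at which $1/2$ can be reached.

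How high, then, can the breakdown point be at a given collection in general position? We look for a bound that holds for each estimator at each such collection, as the translation bound does, and that assumes nothing beyond affine equivariance. Such a bound is sharp at a collection if some estimator attains it there. We do not ask for one estimator that attains it everywhere.

Section 2 turns the question into one about intersections of affine subspaces, and derives the upper bound $M(n,p)/n$. Section 3 shows that for almost every collection there is an estimator that attains this bound throughout a neighborhood of the collection. That estimator uses the order of the observations. Section 4 treats permutation invariant estimators, the class considered by Lopuhaä and Rousseeuw. There the translation bound is attainable at almost every collection if $n\ge 3p+20$, whereas it is attainable at no collection in general position if $n\le 3p-3$. The exact optimum within this smaller class is not determined here for $n<3p+20$.

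## 2. An upper bound at every collection in general position

Write $d=p+1$, and let $\mathbf X=(x_1,\dots,x_n)$ be a collection of $n\ge d$ points in $\mathbb R^p$. It is in *general position* if any $d$ of its points are affinely independent. A location estimator is a map $\mathbf t_n:(\mathbb R^p)^n\to\mathbb R^p$. It is *affine equivariant* if $\mathbf t_n(\gamma\mathbf Y)=\gamma(\mathbf t_n(\mathbf Y))$ for all collections $\mathbf Y$ and all affine bijections $\gamma$ of $\mathbb R^p$. Permutation invariance is assumed only where stated.

The breakdown point $\varepsilon^*(\mathbf t_n,\mathbf X)$ is the smallest $m/n$ such that $\mathbf t_n$ is unbounded on the collections that differ from $\mathbf X$ in at most $m$ positions. Given $m$, we always put
$$h=n-m,\qquad e=h-d .$$
Rearranging the definition of $M=M(n,p)$ shows that
$$m\ge M\quad\Longleftrightarrow\quad m\ge \ell e+d/\ell\ \text{ for some }\ell\in\{1,\dots,p\}.\tag{2.1}$$

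A corrupted collection may contain several affine copies of large parts of $\mathbf X$, and the estimate has to stay close to all of them. The following notion describes how the copies fit together.

**Liftings.** A *lifting* of $\mathbf X$ consists of points $z_1,\dots,z_n$ in some $\mathbb R^N$ and injective affine maps $g_1,\dots,g_k:\mathbb R^p\to\mathbb R^N$, with $k\le d$, such that each $g_i$ satisfies $g_i(x_a)=z_a$ for at least $h$ indices $a$. In an *unordered lifting* we only require $g_i(x_a)\in\{z_1,\dots,z_n\}$ for at least $h$ indices $a$. The sets $F_i=g_i(\mathbb R^p)$ are the *flats* of the lifting.

If the flats have no common point, their defining linear equations are inconsistent. There are then affine functions $u_1,\dots,u_k$ on $\mathbb R^N$ with
$$u_i=0\ \text{ on }F_i,\qquad u_1+\dots+u_k=1.\tag{2.2}$$

**Lemma 2.1.** *Let $\mathbf X$ be in general position and let $h\ge d$. An affine equivariant $\mathbf t_n$ with $\varepsilon^*(\mathbf t_n,\mathbf X)>m/n$ exists if and only if the flats of every lifting have a common point. The same equivalence holds for permutation invariant estimators and unordered liftings.*

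**Proof.** Suppose that such an estimator exists and that some lifting satisfies (2.2). Define $\pi=(u_2,\dots,u_k,0,\dots,0):\mathbb R^N\to\mathbb R^p$. Choose affine maps $\pi_\nu\to\pi$ for which all $\pi_\nu g_i$ are bijective, and let $\mathbf Y_\nu=(\pi_\nu z_1,\dots,\pi_\nu z_n)$.

The collection $(\pi_\nu g_i)^{-1}\mathbf Y_\nu$ agrees with $\mathbf X$ in at least $h$ positions, after a permutation in the unordered case. By equivariance, the points $(\pi_\nu g_i)^{-1}\mathbf t_n(\mathbf Y_\nu)$ are bounded. Along a subsequence they converge to points $t_i$, and $w=\pi g_i(t_i)$ does not depend on $i$. Taking $i=2,\dots,k$ shows that $w=0$. Taking $i=1$ shows that the coordinates of $w$ add up to 1, a contradiction.

For the converse, call an affine bijection $\gamma$ a *fit* to $\mathbf Y$ if $\gamma(x_a)=y_a$ for at least $h$ indices $a$. In the unordered case require $\gamma(x_a)\in\mathbf Y$ instead. Consider $k\le d$ fits $\gamma_1,\dots,\gamma_k$ to the same $\mathbf Y$. For each $i$ record $h$ pairs $(a,b)$, with distinct $a$, such that $\gamma_i(x_a)=y_b$. In the ordered case take $b=a$. Call this record a *pattern*.

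Form the vector space of all $(\zeta_1,\dots,\zeta_n,f_1,\dots,f_k)$, with real numbers $\zeta_b$ and affine functions $f_i$, such that $f_i(x_a)=\zeta_b$ for each pair recorded for $i$. Using the members of a basis as coordinates, we obtain points $z_b\in\mathbb R^N$ and affine maps $g_i$ that depend only on $\mathbf X$ and the pattern. Each coordinate of $(y_1,\dots,y_n,\gamma_1,\dots,\gamma_k)$ lies in this space, so $\gamma_i=\Pi g_i$ for a single linear map $\Pi$.

In particular the $g_i$ are injective and form a lifting. Hence we can fix points $t_i$, depending only on the pattern, with $g_1(t_1)=\dots=g_k(t_k)$. Then also $\gamma_1(t_1)=\dots=\gamma_k(t_k)$.

There are finitely many patterns, so all these $t_i$ lie in one closed ball $B$. For any $\mathbf Y$, any $d$ or fewer of the ellipsoids $\gamma(B)$, with $\gamma$ a fit to $\mathbf Y$, have a common point. By Helly's theorem all of them do. Let $\mathbf t_n(\mathbf Y)$ be the centroid of their intersection, taken within its affine hull. If $\mathbf Y$ has no fit, use the sample mean.

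This estimator is affine equivariant, and in the unordered case it is permutation invariant. If $\mathbf Y$ differs from $\mathbf X$ in at most $m$ positions, the identity is a fit, so $\mathbf t_n(\mathbf Y)\in B$. □

The first half of this proof presses the copies against the faces of a simplex. It is in the spirit of the example of Davies and Gather (2005), where the data themselves sit on the vertices of a simplex. The next theorem produces such faces from arbitrary data in general position.

**Theorem 2.1.** *Let $\mathbf X$ be a collection of $n\ge p+1$ points in general position in $\mathbb R^p$. Every affine equivariant location estimator satisfies*
$$\varepsilon^*(\mathbf t_n,\mathbf X)\le M(n,p)/n .$$

**Proof.** Take $m=M$ and suppose that $\varepsilon^*(\mathbf t_n,\mathbf X)>m/n$.

First let $h\le p$. Stretching $\mathbf X$ away from the hyperplane through $p$ of its points alters at most $m$ points. The estimate remains bounded only if $\mathbf t_n(\mathbf X)$ lies on this hyperplane. That cannot hold for all facets of the simplex with vertices $x_1,\dots,x_d$.

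Now let $h\ge d$. Choose $\ell$ as in (2.1) and put $\delta=\lceil d/\ell\rceil$. Then $m\ge\ell e+\delta$, that is,
$$n\ge d+\delta+(\ell+1)e.$$
Choose disjoint index sets $C,P_1,\dots,P_{\ell+1}$ with $|C|=d+\delta$ and $|P_i|=e$. Since $(\ell+1)\delta\ge d+\delta$, we can cover $C$ by subsets $C_1,\dots,C_{\ell+1}$ of size $\delta$.

Let $z_a$, $a\in C$, be the vertices of a simplex in $\mathbb R^{d+\delta-1}$. By general position there is an injective affine map $g_i$ with $g_i(x_a)=z_a$ for the $d$ indices $a\in C\setminus C_i$. Put $z_a=g_i(x_a)$ for $a\in P_i$, and choose the remaining $z_a$ arbitrarily. This is a lifting, since $d+e=h$ and $\ell+1\le d$. Its flats are the affine hulls of faces of the simplex that have no common vertex. They therefore have no common point, which contradicts Lemma 2.1. □

**Remark 2.1.** The term $\ell=1$ in $M(n,p)$ gives the translation bound. For $p\ge2$ the term $\ell=2$ is strictly smaller when $n\le 3p-3$, and also when $n\le 3p$ is odd. Comparing consecutive terms shows that a given $\ell\le p$ yields the minimum when
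$$\frac{\ell-1}{\ell+1}\le\frac dn\le\frac{\ell}{\ell+2}.$$
In particular $M(n,p)=\lfloor (n+1)/2\rfloor$ for $n\ge 3p+3$. If $p\to\infty$ and $p/n$ tends to a limit in $(1/3,1)$, then $M(n,p)/n$ tends to a limit below $1/2$.

For example, take $n=60$ and $p=29$. The translation bound is $30/60$ and the new bound is $25/60$. The minimum volume ellipsoid estimator has breakdown point $16/60$.

## 3. Sharpness of the bound

Call $\mathbf X$ *generic* if its $np$ coordinates are algebraically independent over $\mathbb Q$. A generic collection is in general position, and Lebesgue almost every collection is generic.

We first show that affine copies of a generic collection cannot overlap much. The count resembles the generalized Singleton bound for list decoding of Shangguan and Tamo (2020), which generic codes attain [Brakensiek, Gopi and Makam (2023)]. Differentiating a linear dependence at a generic configuration is a device from rigidity theory [see Connelly (2005)].

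We use derivations of $\mathbb R$, that is, additive maps $\partial:\mathbb R\to\mathbb R$ that obey the product rule. Given real numbers that are algebraically independent over a subfield $K$, there is a derivation that vanishes on $K$ and takes any prescribed real values at these numbers [Lang (2002), Chapter VIII, Section 5].

**Lemma 3.1.** *Let $v_1,\dots,v_n\in\mathbb R^d$. Let $G_1,\dots,G_r$ be matrices of the same size with $d$ columns, whose ranges together span a space of dimension $D$. Assume one of the following:*

(i) *The $nd$ coordinates of the $v_a$ are algebraically independent over $\mathbb Q$, and the $G_i$ are linearly independent.*

(ii) *$v_a=(1,x_a)$ with $\mathbf X$ generic, and the $G_i$ are linearly independent after deletion of their first columns.*

*If $K\subset\mathbb R$ is a field of transcendence degree $\tau<\infty$ over $\mathbb Q$, then the $K$-linear relations among the $rn$ vectors $G_iv_a$ form a space of dimension at most $rd-D+r\tau$.*

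**Proof.** Let $\Lambda\subset\mathbb R^{r\times n}$ be the real span of these relations. Its dimension is the one to be bounded. The map
$$\omega\mapsto\Big(\sum_a\omega_{1a}v_a,\ \dots,\ \sum_a\omega_{ra}v_a\Big)$$
sends $\Lambda$ into the kernel of $(t_1,\dots,t_r)\mapsto\sum_iG_it_i$, which has dimension $rd-D$. Let $\Omega$ consist of the $\omega\in\Lambda$ that are sent to zero. It suffices to show that $\dim\Omega\le r\tau$.

Let $\partial$ be a derivation vanishing on $K$. Differentiating a relation $\omega$ with coefficients in $K$ gives
$$\sum_i(\partial G_i)\sum_a\omega_{ia}v_a+\sum_a\Big(\sum_i\omega_{ia}G_i\Big)\partial v_a=0 .$$
This identity is linear in $\omega$, so it holds on all of $\Lambda$. On $\Omega$ its first term vanishes.

Let $G_i'$ be $G_i$ in case (i), and $G_i$ without its first column in case (ii). For $\omega\in\Omega$, the block matrix
$$H(\omega)=\Big[\sum_i\omega_{i1}G_i'\ \ \cdots\ \ \sum_i\omega_{in}G_i'\Big]$$
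thus annihilates the vector of derivatives of the algebraically independent coordinates of $v_1,\dots,v_n$. After discarding at most $\tau$ of these coordinates, the rest are algebraically independent over $K$. As $\partial$ varies, the vectors of derivatives therefore span a subspace of codimension at most $\tau$. Hence every row of $H(\omega)$ lies in a fixed space of dimension at most $\tau$.

There is a set of at most $r$ rows on which the $G_i'$ are already linearly independent. These rows of $H(\omega)$ determine $\omega$, so $\dim\Omega\le r\tau$. □

For index sets $S_1,\dots,S_k$ and a collection $\mathbf Y$, let $\mathcal U(\mathbf Y)$ be the space of $k$-tuples $(f_1,\dots,f_k)$ of affine functions on $\mathbb R^p$ such that $f_i(y_a)=f_j(y_a)$ whenever $a\in S_i\cap S_j$.

**Lemma 3.2.** *Let $\mathbf X$ be generic, let $m<M(n,p)$, and let $S_1,\dots,S_k$ be index sets of size $h$, with $k\le d$. Then there is a point $t\in\mathbb R^p$ such that $f_1(t)=\dots=f_k(t)$ for all $(f_1,\dots,f_k)\in\mathcal U(\mathbf X)$.*

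**Proof.** Choose $s_1,\dots,s_n$ algebraically independent over $\mathbb Q(\mathbf X)$, and put $v_a=s_a(1,x_a)$. The coordinates of the $v_a$ are algebraically independent. Regard affine functions on $\mathbb R^p$ as linear functions on $\mathbb R^d$. Then $\mathcal U(\mathbf X)$ is defined by the equations $f_i(v_a)=f_j(v_a)$, $a\in S_i\cap S_j$. Let
$$\mathcal N=\{v\in\mathbb R^d:\ f_1(v)=\dots=f_k(v)\text{ for all }(f_1,\dots,f_k)\in\mathcal U(\mathbf X)\}.$$

We first show that $\mathcal N\ne\{0\}$. Fix a basis of $\mathcal U(\mathbf X)$, and let the rows of $G_i$ be the $i$th components of its members. Since $\mathcal U(\mathbf X)$ contains every tuple $(f,\dots,f)$, there is a matrix $\Pi$ with $\Pi G_i=I$ for all $i$.

Renumber so that $G_1,\dots,G_{\ell+1}$ is a basis of the span of the $G_i$. Applying $\Pi$ shows that every other $G_j$ is a combination of these with coefficients adding up to 1. Hence
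$$\mathcal N=\bigcap_{i=2}^{\ell+1}\ker(G_i-G_1).$$
If $\ell=0$ this is $\mathbb R^d$, so let $1\le\ell\le p$. The $(\ell+1)h$ vectors $G_iv_a$ with $i\le\ell+1$ and $a\in S_i$ take at most $n$ values. Lemma 3.1(i) with $K=\mathbb Q$ gives
$$(\ell+1)h-n\le(\ell+1)d-D.$$
Together with (2.1), this yields $D-d\le m-\ell e<d/\ell$. Each $G_i-G_1$ maps into the kernel of $\Pi$ on the sum of the ranges, so its rank is at most $D-d$. Thus $\mathcal N$ has codimension at most $\ell(D-d)<d$.

Suppose that the first coordinate vanishes on $\mathcal N$. This space has a basis with entries in the field $\mathbb Q(v_1,\dots,v_n)$. For a permutation matrix $P$, the field automorphism $v_a\mapsto Pv_a$ carries that basis to a basis of the corresponding space for $Pv_1,\dots,Pv_n$, which is $P\mathcal N$. So the first coordinate vanishes on $P\mathcal N$ for every $P$. This forces $\mathcal N=\{0\}$, a contradiction. Therefore $\mathcal N$ contains a vector $(1,t)$. □

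Lemmas 2.1 and 3.2 already show that Theorem 2.1 is sharp at every generic collection. We can even make one estimator work on an open set.

**Theorem 3.1.** *Let $n\ge p+1$ and let $\mathbf X$ be generic. There exist a neighborhood of $\mathbf X$ and an affine equivariant estimator $\mathbf t_n$, not necessarily permutation invariant, such that*
$$\varepsilon^*(\mathbf t_n,\mathbf X')=M(n,p)/n$$
*for every $\mathbf X'$ in this neighborhood.*

**Proof.** Put $m=M-1$, and fix $S_1,\dots,S_k$ as in Lemma 3.2. The equations defining $\mathcal U$ have maximal rank at a generic collection, so $\dim\mathcal U(\mathbf Y)\ge\dim\mathcal U(\mathbf X)$ for every $\mathbf Y$, with equality near $\mathbf X$.

A basis of $\mathcal U(\mathbf X)$ and the point $t$ are found by solving linear equations. They can therefore be written as rational functions of $\mathbf X$ over $\mathbb Q$, and by genericity the equations they satisfy are identities. Hence the conclusion of Lemma 3.2 holds for all $\mathbf X'$ near $\mathbf X$, with a point $t(\mathbf X')$ that depends continuously on $\mathbf X'$.

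Let $B$ be a closed ball whose interior contains the points $t(\mathbf X)$ for all choices of $S_1,\dots,S_k$. We claim that for small $\eta>0$, whenever a collection $\mathbf Y$ and affine bijections $\gamma_1,\dots,\gamma_k$ satisfy
$$\|\gamma_i^{-1}(y_a)-x_a\|<\eta\qquad(a\in S_i,\ i\le k),\tag{3.1}$$
the ellipsoids $\gamma_i(B)$ have a common point.

To see this, consider a sequence of instances of (3.1) with fixed index sets and $\eta\to0$. Write $\xi_{ia}=\gamma_i^{-1}(y_a)$. The tuples of affine functions that satisfy
$$f_i(\xi_{ia})=f_j(\xi_{ja})\qquad(a\in S_i\cap S_j)$$
form a space isomorphic to $\mathcal U(\mathbf Y)$. Its dimension is at least that of $\mathcal U(\mathbf X)$, and its equations converge to those of $\mathcal U(\mathbf X)$. So this space converges to $\mathcal U(\mathbf X)$.

Approximating the tuples $(f,\dots,f)$, with $f$ a coordinate function, gives affine maps $\alpha_i$ that tend to the identity and satisfy $\alpha_i(\xi_{ia})=\alpha_j(\xi_{ja})$ on $S_i\cap S_j$. Put $x_a'=\alpha_i(\xi_{ia})$ for $a\in S_i$, and $x'_a=x_a$ for the other indices. Then $\mathbf X'\to\mathbf X$, and $y_a=\gamma_i\alpha_i^{-1}(x_a')$ on $S_i$. Each coordinate of $(\gamma_1\alpha_1^{-1},\dots,\gamma_k\alpha_k^{-1})$ thus lies in $\mathcal U(\mathbf X')$. Eventually the points $\gamma_i\alpha_i^{-1}(t(\mathbf X'))$ coincide and $\alpha_i^{-1}(t(\mathbf X'))\in B$. There are finitely many choices of the index sets, so the claim holds with one $\eta$ for all of them.

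For a collection $\mathbf Y$, intersect the ellipsoids $\gamma(B)$ over all affine bijections $\gamma$ such that $\|\gamma^{-1}(y_a)-x_a\|<\eta$ for at least $h$ indices. By the claim and Helly's theorem for compact convex sets, the intersection is nonempty. Let $\mathbf t_n(\mathbf Y)$ be its centroid, or the sample mean if there is no such $\gamma$. This estimator is affine equivariant.

Suppose that $\|x'_a-x_a\|<\eta$ for all $a$ and that $\mathbf Y$ differs from $\mathbf X'$ in at most $m$ positions. Then the identity is among the maps $\gamma$, so $\mathbf t_n(\mathbf Y)\in B$. Hence $\varepsilon^*(\mathbf t_n,\mathbf X')\ge M/n$. Collections near $\mathbf X$ are in general position, and Theorem 2.1 gives equality. □

**Remark 3.1.** General position alone does not suffice in Theorem 3.1. Take $n=7$ and $p=2$, so that $M=4$. Let $\mathbf X$ be in general position and contain six points of the form $w_i$ and $w_i+w$, $i=1,2,3$. Map the three parallelograms they form onto the three side faces of a triangular prism. This is a lifting with $h=4$ whose flats have no common point. At this collection no affine equivariant estimator exceeds $3/7$.

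## 4. Permutation invariant estimators

In an unordered lifting the same point may represent different observations in different copies, so Lemma 3.2 no longer applies. We show that three observations per dimension still suffice for the translation bound, up to an additive constant. Throughout this section $\mathbf X$ is generic, $n\ge 3p+20$ and $m=\lfloor (n-1)/2\rfloor$. Thus
$$n\le 2h-1,\qquad 2e\ge d+18.\tag{4.1}$$

**Lemma 4.1.** *Two nonempty subsets of $\mathbf X$ whose sizes add up to more than $d$ have intersecting affine hulls.*

**Proof.** We may assume that the subsets are disjoint and contain $d+1$ points together. The coefficients of the affine dependence among these points are determinants. Their sum over the first subset is a polynomial in the coordinates. It is not identically zero, because every vector with nonzero entries and zero sum is the affine dependence of some $d+1$ points in general position. So it is nonzero at $\mathbf X$. Dividing the dependence by this sum gives a common point. □

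Call an unordered lifting *critical* if its $k$ flats have no common point, while any $k-1$ of them do. Our aim is to show that none exists. Given a critical lifting, let $Z=\{z_1,\dots,z_n\}$, and choose index sets $A_i$ of size $h$ with $g_i(x_a)\in Z$ for $a\in A_i$. Write $L_i$ for the linear part of $g_i$, and put $\hat g_i=(1,g_i)$. For $I\subset\{1,\dots,k\}$, let $\nu(I)\le n$ be the number of distinct points $g_i(x_a)$ with $i\in I$ and $a\in A_i$.

A *circuit* is a minimal set $I$ for which the $L_i$, $i\in I$, are linearly dependent. Write $\sum_{i\in I}c_iL_i=0$, with all $c_i\ne0$ and one of them equal to 1. The field $K$ generated by the $c_i$ has transcendence degree $\tau\le|I|-1$. For some fixed vector $v$,
$$\sum_{i\in I}c_i\hat g_i(x)=v\qquad(x\in\mathbb R^p).\tag{4.2}$$
Let $J=\bigcap_{i\in I}A_i$, and define the matrix
$$\Phi(z,a)=\sum_{i\in I:\ g_i(x_a)=z}c_i\qquad(z\in Z,\ a\in J).$$
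Let $\lambda$ be the dimension of its kernel in $\mathbb R^J$. We say that $a$ *cancels at* $z$ if the sum defining $\Phi(z,a)$ is nonempty and equals zero. We call $a$ *balanced* if its whole column is zero. By (4.2), the existence of a balanced index implies $v=0$, that is, $\sum c_i=0$ and $\sum c_ig_i=0$.

**Lemma 4.2.** *Let $I$ be a circuit, and let $\kappa$ be the number of points at which some index cancels. Then*
$$\nu(I)\le|I|(h-\lambda)+\kappa.\tag{4.3}$$
*If $I'\supset I$ has $r+1$ elements and its linear parts span a space of dimension $r$, then*
$$\nu(I')+\lambda\ge(r+1)h-(r-1)d-r\tau-1.\tag{4.4}$$

**Proof.** Indices outside $J$ account for at most $|I|(h-|J|)$ points. Every nonzero row of $\Phi$ has a nonzero entry in one of $|J|-\lambda$ columns forming a basis of the column space. So there are at most $|I|(|J|-\lambda)$ nonzero rows. Any other point counted by $\nu(I)$ is one at which an index cancels. This proves (4.3).

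The $K$-span of all $\hat g_i(x_a)$, $i\in I'$, $a\le n$, together with $v$, has the following generators: the $\nu(I')$ vectors $(1,z)$, one vector for each of the $(r+1)m$ pairs $(i,a)$ with $a\notin A_i$, and $v$. Evaluating (4.2) at $x_1,\dots,x_n$ gives $n$ relations among these generators. Their rank is at least $n-\lambda$, since each $a\notin J$ involves a generator of its own. So the span has dimension at most
$$\nu(I')+(r+1)m+1-(n-\lambda).$$
By Lemma 3.1(ii), with $D\ge d$, its dimension is at least $rn-(r-1)d-r\tau$. Comparing the two gives (4.4). □

For $r=3$, inequalities (4.1) and (4.4) give
$$\lambda\ge 2e-3\tau.\tag{4.5}$$

**Lemma 4.3.** *In a critical lifting $k=4$, and $\{1,2,3,4\}$ is a circuit with $v=0$.*

**Proof.** Any two flats meet, because $2h>n$. Hence $k\ge3$. No two linear parts are proportional, since parallel flats that meet are equal.

Suppose that $k=3$. The three pairwise intersections of the sets $\{g_i(x_a):a\in A_i\}$ are nonempty and disjoint, and their total size is at least $3h-n>3d/2$. The two largest have more than $d$ points together, and both lie in one copy $g_i(\mathbf X)$. Lemma 4.1 then gives a point on all three flats, a contradiction. So $k\ge4$.

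If four linear parts were independent, Lemma 3.1(ii) with $K=\mathbb Q$ would give $4h-n\le3d$, contrary to (4.1). The linear parts therefore span a space of dimension $q\in\{2,3\}$.

*There is no circuit of size 3.* For such a circuit, (4.4) gives $\nu(I)+\lambda\ge3h-d-5$. Using (4.1) and (4.3), we find
$$2e-8\le2\lambda\le d+5+\kappa.\tag{4.6}$$
Suppose that no index is balanced. A cancellation then involves exactly two maps, and the third satisfies $c_i\hat g_i(x_a)=v$. For each $i$ this determines $a$, so $\kappa\le3$. Then (4.6) contradicts (4.1). Hence there is a balanced index, at which all three maps agree, and $v=0$.

If $q=2$, every triple is a circuit. Each $g_j$ is then an affine combination of $g_1$ and $g_2$, and these two agree at some $x_a$. So all flats have a common point, which is excluded.

If $q=3$, we use that $\sum c_i=0$, so that a cancellation requires all three maps to agree. Distinct affine maps agree at no more than $p$ points of $\mathbf X$. Thus $\kappa\le p$, and (4.6) gives $\lambda\le d+2$. Adding a fourth map with an independent linear part, we get $\lambda\ge2e-6$ from (4.5). This contradicts (4.1).

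Consequently $q=3$ and every four maps form a circuit. For each of these circuits,
$$\nu(I)+\lambda\ge4h-2d-10,\qquad\lambda\ge2e-9.\tag{4.7}$$

*Every circuit has a balanced index.* Suppose not, and let $\mu\le h$ be the number of indices that cancel somewhere. Each of them cancels at exactly one point, and its column has one or two nonzero entries. A row has at most four nonzero entries, so these $\mu$ columns have rank at least $\mu/4$.

In the proof of (4.3), choose a basis of the column space that contains a basis of these columns. This improves (4.3) to
$$\nu(I)\le4(h-\lambda)-\mu/2+\mu\le4(h-\lambda)+h/2.$$
With (4.7) we get $6e-27\le2d+10+h/2$, or $11e\le5d+74$. This contradicts (4.1).

So $v=0$ for every circuit. In the vector space of affine maps, the $g_j$ are therefore points of one affine plane, no three of them collinear. No three agree at a point of $\mathbb R^p$, since then all of them would.

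*We have $k=4$.* Since $v=0$, an index that cancels is balanced, and it splits the circuit into two pairs of agreeing maps with opposite coefficients. If there are $b$ balanced indices, then $\kappa\le2b$. Inequalities (4.3) and (4.7) give
$$2b\ge6e-2d-37>d.$$
If two different splittings occur, the coefficients are $1,1,-1,-1$ in some order, and the four maps form a parallelogram. Otherwise the four maps form two pairs whose differences are proportional and vanish at more than $d/2$ points of $\mathbf X$. Call the direction of such a difference *heavy*.

There is at most one heavy direction. Indeed, two nonproportional heavy differences would have a common zero by Lemma 4.1, and all the maps would agree there.

Suppose that $k\ge5$, and consider five of the maps. As no three are collinear, at most one of their five quadruples consists of two pairs in the heavy direction. Also, at most one quadruple is a parallelogram. For two parallelograms would share three vertices, and one of these would be the midpoint of the two remaining vertices. This accounts for at most two of the five quadruples, a contradiction. □

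It remains to rule out four copies. We do this by counting transcendence degrees.

**Lemma 4.4.** *For the circuit of Lemma 4.3 we have $\lambda\le d+3$.*

**Proof.** Take $u=(u_1,\dots,u_4)$ from (2.2). It maps $\mathbb R^N$ into the affine hull of the standard tetrahedron in $\mathbb R^4$. Points of $F_i\cap F_j$ go to the edge line $E_{ij}$, on which coordinates $i$ and $j$ vanish. Points on three flats go to a vertex. Since $v=0$,
$$\sum_{i=1}^4c_i\,u(g_i(x))=0\qquad(x\in\mathbb R^p).\tag{4.8}$$

Let $J'\subset J$ be the union of the supports of the vectors in $\ker\Phi$. The columns indexed by $J'$ have rank $|J'|-\lambda$. The *points of* an index $a$ are $g_1(x_a),\dots,g_4(x_a)$. For $a\in J'$ each of these lies on at least two flats, since otherwise its row would have its only nonzero entry in column $a$.

*A test function.* Call $a$ *split* if its four points fall into two pairs, with $g_i(x_a),g_j(x_a)\in F_i\cap F_j$ for each of the two pairs $\{i,j\}$. Opposite edge lines involve disjoint coordinates. So (4.8) then gives $c_i=-c_j$ and $u(g_i(x_a))=u(g_j(x_a))$.

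Since $\sum c_i=0$, at most two of the three pairings can occur. Renumber so that only $12|34$ and $13|24$ can occur, and the second only if the first does. Define
$$\varphi=\begin{cases}u_1\circ g_2,&\text{if }13|24\text{ does not occur},\\ (u_2+u_4)\circ g_1-(u_2+u_4)\circ g_2,&\text{otherwise}.\end{cases}$$
In the first case $\varphi(x_a)=0$ at every split index. The function is not constant, because $F_2$ meets both $F_1$ and $F_3\cap F_4$. In the second case $\varphi(x_a)$ equals 0 for the pairing $12|34$ and 1 for $13|24$. Either way, $\varphi$ is a nonconstant affine function with rational values at the split indices.

Let $T$ be the transcendence degree over $K$ of the numbers $\varphi(x_a)$, $a\in J'$. Given the $d$ coefficients of $\varphi$, the point $x_a$ is a rational function of $\varphi(x_a)$ and $p-1$ of its coordinates. By genericity, $p|J'|\le\tau+d+T+(p-1)|J'|$. Hence $T\ge|J'|-d-3$, and it suffices to prove
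$$T\le|J'|-\lambda.\tag{4.9}$$

*Reduction to connected blocks.* All transcendence degrees are now taken over $K$. Let $J''$ consist of the $a\in J'$ with $\varphi(x_a)$ transcendental. These indices are not split. Call a point $z$ of such an index *free* if $u(z)$ has a transcendental coordinate. Every index in $J''$ has a free point. A free point lies on exactly two flats, and its image under $u$ has transcendence degree 1.

A free point has the form $g_i(x_a)$ for at most two pairs $(i,a)$. Moreover, $\Phi(z,a)\ne0$ whenever $z$ is a point of $a\in J''$, because an index that cancels is split.

Join two indices of $J''$ if they share a free point. The submatrix of $\Phi$ with the free points as rows and $J''$ as columns has one block for each connected component. For (4.9) it is enough to show that, in each component, the transcendence degree of the values $\varphi(x_a)$ is at most the rank of the block.

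Consider a component with $V$ indices. By connectedness, a vector in the kernel of its block vanishes as soon as one entry does. So the rank is $V$ or $V-1$, and in the first case there is nothing to prove. In the second case there is a kernel vector without zero entries. Then every free point belongs to two distinct indices of the component, and $V\ge2$. We show that the images under $u$ of all points of the component have transcendence degree at most $V-1$.

*The points of one index.* Two free points $g_i(x_a)$ and $g_j(x_a)$ form a *twin pair* if both lie in $F_i\cap F_j$. An index that is not split has at most one twin pair. Distinct edge lines are not parallel, so (4.8) has two consequences.

(a) The image of one free point of $a$ is algebraic over the images of the other points of $a$. The same holds jointly for two free points that are not a twin pair.

(b) The images of the points of $a$ have transcendence degree $\theta(a)\le2$. Equality requires four free points whose edge lines have coplanar directions.

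For (b), observe that $\theta(a)$ is at most the number of free points minus the rank of their directions.

*Counting along an ordering.* Order the component so that every index after the first is joined to an earlier one, and adjoin the images of their points in turn. The first index $a$ contributes $\theta(a)$ to the transcendence degree. Every later index has a free point that has already appeared, so by (b) it contributes at most 1. The last index contributes nothing. If some index has $\theta(a)\le1$, putting it first gives the bound $V-1$.

Assume therefore that $\theta(a)=2$ throughout. Each index then has four free points, and the component has $2V$ free points in all.

If $V=2$, with indices $a$ and $a'$, then $g_i(x_a)=g_{\sigma(i)}(x_{a'})$ for a permutation $\sigma$ without fixed points. As $a$ is not split, $\sigma$ is a 4-cycle. But the directions of the four lines $E_{i\sigma(i)}$ are then not coplanar, contrary to (b).

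Let $V\ge3$, and suppose that the total is at least $V$. In every ordering of the above kind, each of the $V-2$ middle indices must contribute 1. By (a), each of them brings at least two new free points. The first index brings four, so each middle index brings exactly two, and by (a) these form its twin pair.

Take a middle index $a$. Start a new ordering with the other index to which one point of this twin pair belongs, and put $a$ second. The new points of $a$ are now not its twin pair, a contradiction. This proves (4.9). □

**Theorem 4.1.** *If $n\ge3p+20$, then for every generic $\mathbf X$ there is a permutation invariant, affine equivariant estimator $\mathbf t_n$ with*
$$\varepsilon^*(\mathbf t_n,\mathbf X)=\frac{\lfloor (n+1)/2\rfloor}{n}.$$
*If $p+1\le n\le3p-3$, no affine equivariant estimator has this breakdown point at any collection in general position.*

**Proof.** Suppose that the flats of some unordered lifting have no common point. Deleting maps yields a critical lifting. For its circuit, (4.1) and (4.7) give $\lambda\ge d+9$, whereas Lemma 4.4 gives $\lambda\le d+3$. So no such lifting exists.

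Lemma 2.1 now provides a permutation invariant estimator with $\varepsilon^*(\mathbf t_n,\mathbf X)>\lfloor (n-1)/2\rfloor/n$. Equality in the first assertion, and the second assertion, follow from Theorem 2.1 and Remark 2.1. □

**Remark 4.1.** We have not tried to minimize the constant 20. For $n<3p+20$, Theorem 2.1 still applies to permutation invariant estimators, but we have not shown that it is sharp within that class. The estimators of Theorems 3.1 and 4.1 are built around a reference collection. They show how far an upper bound based on equivariance can go, and are not proposed for data analysis.
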